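# Gaussian Noise from Weak Sources: The Distributional Privacy Exponent of Exact Random Counts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much adversarial uncertainty is needed to publish exact counts over public, uniformly random subsets of a database. Privacy is measured by the distributional differential privacy of Bassily, Groce, Katz, and Smith. We assume only that the counted bits of the $n$ other records have min-entropy $h=nH(p)$, given the target record and auxiliary information independent of the subsets. Let $V=np(1-p)$. For $k$ counts, with $\epsilon\le1$ and $\ln n\ll\epsilon^2V/k\ll V^{1/8}$, we determine the best $\delta$ up to a factor $1+o(1)$ in the exponent. It is $e^{-(1+o(1))\epsilon^2V/2}$ for one count and $e^{-(1+o(1))\epsilon^2V/k}$ when $k\gg\epsilon^2V/k$.**

**The lower bound holds against every simulator, provided $h$ is at least $3\ln(n+1)$ below its maximum. It is attained by independent bits with a known total. The upper bound rests on an integer analogue of the leftover hash lemma: a random subset sum of any source with polylogarithmic entropy is negligibly far from a mixture of wide discrete Gaussians, even given the subset.**

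***Index Terms*—data privacy, weak random sources, local limit theorems**

## I. Introduction

Suppose a hospital assigns patients to a study by public coin tosses, and then announces exactly how many of them have diabetes. Someone who knows every record but one may learn the last. A realistic attacker knows less, but the knowledge may be awkward. Patients are related, earlier reports have been published, and parts of the database may have leaked. How much uncertainty has to remain, and does its form matter?

Bassily, Groce, Katz, and Smith [2] introduced *distributional differential privacy* (DDP) to address such questions. They proved that an exact sum is private when the rows are independent with a uniform component, or are drawn from a mixture of such distributions. The auxiliary information may be any function of a limited set of rows. Other analyses of noiseless sums also assume independence or a restricted dependence structure [3], [7], [9].

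For the sum of the whole database, some such assumption is needed, since a single leaked bit can destroy privacy (Example 1). We show that for sums over public random subsets, min-entropy alone suffices. Over a wide range of parameters we also find exactly how much privacy a given amount of entropy provides.

Pairing entropy with a public seed is the idea behind the leftover hash lemma [11]. The closest privacy result we know is that of Liang et al. [12], who prove DDP for min-hash with public hash functions under an entropy assumption. Random subset sums are also the queries of the Dinur–Nissim reconstruction attack [6]. Our result describes what those queries reveal before the attacker's entropy runs out.

### A. Our Contributions

**A sharp exponent.** Theorem 1 gives the optimal $\ln(1/\delta)$, up to a factor $1+o(1)$, in the range stated in the abstract. The upper bound allows arbitrary correlations, and each count may use a different predicate. The matching example is a string of independent bits with known sum. In this range, then, no correlation structure or side information gives a worse exponent than that example does at the same entropy.

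**Extraction of Gaussian noise.** Theorem 2 shows that if no Euclidean ball of squared radius $V$ carries much of a source's mass, then its random subset sums contain Gaussian noise of variance almost $V/4$. The error is negligible already at polylogarithmic entropy. Theorem 3 turns this into a non-asymptotic privacy bound.

**Limitations.** We treat counting queries at sampling rate $1/2$. Outside the range $\epsilon^2V/k\ll V^{1/8}$ our bound on $\delta$ is not known to be tight. In particular, for one count and constant $\epsilon$ we do not recover the exponentially small $\delta$ that [2] obtains from independence.

## II. Exact Counts under Entropy Priors

### A. Background

Logarithms are natural, $H$ is the binary entropy function, $|\cdot|$ is the Euclidean norm, and $\mathrm{wt}$ is Hamming weight. The letters $C,C_0,C_1$ denote absolute constants, and $n\geq2$. We write $A\approx_{\epsilon,\delta}B$ if $\Pr[A\in S]\le e^\epsilon\Pr[B\in S]+\delta$ for all events $S$, and likewise with $A,B$ exchanged.

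A database $X$ has $n+1$ records. The database $X_{-i}$ has a blank in position $i$, and $Z$ is the adversary's auxiliary information.

**Definition 1** ([2]). *A mechanism $F$ is $(\epsilon,\delta,\Delta)$-DDP if there is a simulator $\mathsf{Sim}$ such that, for every distribution in $\Delta$ on $(X,Z)$, every $i$, and every $(x_i,z)$ in the support of $(X_i,Z)$,*
$$F(X)\big|_{X_i=x_i,Z=z}\approx_{\epsilon,\delta}\mathsf{Sim}(X_{-i})\big|_{X_i=x_i,Z=z}.$$

We call the conditional distribution given $X_i=x_i,Z=z$ a *view*. We use three standard facts.

- Indistinguishability is preserved by common post-processing and by mixing with common weights.
- It holds if the log-likelihood ratio lies in $[-\epsilon,\epsilon]$ except with probability $\delta$ under each law.
- For $\epsilon\le1$, moving both laws by at most $t$ in total variation (TV) adds at most $4t$ to $\delta$.

**Discrete Gaussians.** Let $\varphi_v$ be the density of $\mathcal N(0,vI_b)$. For $m\in\mathbb R^b$, let $\mathcal G(m,s)$ be the law on $\mathbb Z^b$ proportional to $\varphi_{s^2}(t-m)$. If $s^2\ge b$, Poisson summation gives
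$$\Big|\sum_{t\in\mathbb Z^b}\varphi_{s^2}(t-m)-1\Big|\le e^{-s^2}.\tag{1}$$
Let $m+N\sim\mathcal G(m,s)$. Completing the square, and then averaging over a Gaussian $\lambda$, gives
$$\mathbb E e^{\langle\lambda,N\rangle}\le3e^{s^2|\lambda|^2/2},\qquad \mathbb E e^{x|N|^2/(2s^2)}\le3(1-x)^{-b/2}\quad(0\le x<1).\tag{2}$$

### B. The Mechanism and Its Exponent

Fix predicates $f_1,\dots,f_k$ on records, with repetitions allowed. The mechanism $F$ draws uniform $r^1,\dots,r^k\in\{0,1\}^{n+1}$, independently of each other and of $(X,Z)$. For each $\ell$ it publishes
$$r^\ell\quad\text{and}\quad\sum_j r^\ell_jf_\ell(X_j).$$

In a view with target $i$, write $W^\ell=(f_\ell(X_j))_{j\ne i}\in\{0,1\}^n$.

**Definition 2.** *The class $\Delta_h$ consists of all distributions on $(X,Z)$ such that, in every view, $\max_w\Pr[W^\ell=w]\le e^{-h}$ for each $\ell$.*

Define $V(h)=np(1-p)$, where $p\le1/2$ solves $nH(p)=h$. With $V=V(h)$ and $\kappa\sim\mathrm{Bin}(k,1/2)$, put
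$$\Psi=-\ln\mathbb E\exp\Big(-\frac{\epsilon^2V}{2\kappa}\Big),$$
where the term for $\kappa=0$ is zero. Since $\Pr[\kappa\ge k/2]\ge1/2$, we have
$$\epsilon^2V/(2k)\le\Psi\le\epsilon^2V/k+\ln2.$$
For $k=1$, $\Psi=\epsilon^2V/2+\ln2$. For $k\gg\epsilon^2V/k\gg1$, Hoeffding's inequality gives $\Psi=(1+o(1))\epsilon^2V/k$.

**Theorem 1** (Sharp Exponent). *Let $n\to\infty$, and let $h$, $k$ and $\epsilon\in(0,1]$ depend on $n$. Suppose that $\epsilon^2V/k$ is both $\omega(\ln n)$ and $o(V^{1/8})$.*

*(a) For all predicates, $F$ is $(\epsilon,\delta,\Delta_h)$-DDP with $\delta=e^{-(1-o(1))\Psi}$.*

*(b) Suppose records are bits, every $f_\ell$ is the identity, and $h\le n\ln2-3\ln(n+1)$. If $F$ is $(\epsilon,\delta,\Delta_h)$-DDP, with any simulator, then $\delta\ge e^{-(1+o(1))\Psi}$.*

The proof is in Section IV. Applying (a) with a smaller $\epsilon$ shows that $\delta$ is negligible whenever $V=\omega(\ln^8n)$ and $\epsilon^2V/k=\omega(\ln n)$.

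**Example 1** (The full sum). Let $X$ be uniform and let $Z$ be the parity of $X_{-1}$. Every view has entropy at least $(n-1)\ln2$. The full sum and $Z$ determine $X_1$, while the simulator's input is independent of $X_1$ given $Z$. So the full sum requires $\delta\ge1/(1+e^\epsilon)$.

**Example 2** (The definition matters). Let $X_1$ be a fair bit, and let every other record independently equal $X_1$ with probability $3/4$. Every view has linear entropy, so Theorem 1 applies. Yet a single count reveals $X_1$ with high probability, as it would if $X_1$ were removed. The analogue of Theorem 1(a) is therefore false for noiseless privacy [3]. The result depends on comparing with a scrubbed database.

### C. From Entropy to Geometry

**Definition 3.** *A random $W\in\{0,1\}^n$ is $(V,\beta)$-spread if $\Pr[|W-c|^2\le V]\le\beta$ for every $c\in\mathbb R^n$.*

**Lemma 1.** *Let $0\le t\le h\le n\ln2$. Then $V(h-t)\ge V(h)-t/2$, and every source of min-entropy at least $h$ is $(V(h-t),e^{-t})$-spread.*

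*Proof.* Define $g$ by $g(p(1-p))=H(p)$. Its expansion
$$g(v)=\ln2-\sum_{j\ge1}\frac{(1-4v)^j}{2j(2j-1)}$$
shows that $g$ is concave and $g'\ge2$. The latter gives the first claim.

Let $U$ be uniform on the cube points in a ball of squared radius $V(h-t)$. Then $\sum_j\mathrm{Var}(U_j)\le V(h-t)$. Its entropy is therefore at most $\sum_jg(\mathrm{Var}\,U_j)\le ng(V(h-t)/n)=h-t$. So the ball contains at most $e^{h-t}$ cube points. □

## III. Extracting Gaussian Noise

**Theorem 2** (Gaussian Extraction). *Let $b\ge1$, $L\ge\ln(n+1)$, $\eta\in(0,1/2]$, and*
$$A=C(b+L)^2(bL/\eta)^2 .$$
*Let $W^1,\dots,W^b$ be jointly distributed and each $(V,\beta)$-spread, with $V\ge A$. Let $Y$ be a random variable with finite range $\mathcal Y$ that determines every $\mathrm{wt}(W^\ell)$. Let $r=(r^1,\dots,r^b)$ be uniform in $(\{0,1\}^n)^b$ and independent of $(W,Y)$, and set $S_\ell=\langle r^\ell,W^\ell\rangle$.*

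*Then there is a randomized map $(r,Y)\mapsto m\in\mathbb R^b$ such that, for $\tilde S\sim\mathcal G(m,s)$ with $s^2=(1-\eta)V/4$,*
$$\mathrm{TV}\big((r,Y,S),(r,Y,\tilde S)\big)\le e^{-L}+|\mathcal Y|\,\beta\, n^{bA}.$$

For one sum and a source of min-entropy $h$, take $Y=\mathrm{wt}(W)$ and apply Lemma 1. The error is $2e^{-L}$ with $V=V(h)-O(L^5/\eta^2)$, provided this is at least $A$.

To prove the theorem, we split the source into pieces that resemble high-dimensional balls, and then deconvolve the projection of each piece. We may assume $\beta<1$, so that $V<n$.

### A. Round Sources

**Definition 4.** *A probability measure $\nu$ on $(\{0,1\}^n)^b$ is* round *if, for each $\ell$, there are $c^\ell\in[0,1]^n$ and $R_\ell\ge\sqrt V$ such that $u^\ell=(W^\ell-c^\ell)/R_\ell$ satisfies $|u^\ell|\le1$ almost surely and*
$$\nu\big(|u^\ell-a|^2\le1-x\big)\le e^{-Ax}\qquad(a\in\mathbb R^n,\ 0\le x\le1).$$

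Let $u,u'$ be independent copies of $u^\ell$. Then for $x\in[0,1]$,
$$\Pr[1-|u|^2\ge x]\le e^{-Ax},\quad \Pr[|\langle u,u'\rangle|\ge x]\le2e^{-Ax^2},\quad \Pr[|u-u'|^2\le\tfrac12]\le e^{-A/2}.\tag{3}$$
The first and third bounds take $a=0$ and $a=u'$. For the second, $\pm\langle u,u'\rangle\ge x$ implies $|u\mp xu'|^2\le1-x^2$.

The next lemma is in the spirit of the decomposition into pseudorandom clusters of Andoni and Razenshteyn [1].

**Lemma 2.** *Let $\mu$ be a sub-probability measure on $(\{0,1\}^n)^b$ with $\mu(|W^\ell-c|^2\le V)\le\beta$ for all $\ell,c$. Then $\mu$ is a nonnegative combination of round measures, plus a nonnegative remainder of mass at most $\beta n^{bA}$.*

*Proof.* Suppose $\mu$ has mass greater than $\beta n^{bA}$. Choose balls $B_\ell$ with radii $R_\ell\ge\sqrt V/2\ge1$ that maximize
$$\mu(B_1\times\dots\times B_b)\Big/\prod_\ell R_\ell^{2A}.$$
A maximum exists because the cube is finite. Projecting the centers onto $[0,1]^n$ loses no cube points, so we may take them there.

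Balls of radius $\sqrt n$ that cover the cube give a value greater than $\beta$. Any choice with some $R_\ell^2\le V$ gives at most $\beta$. Hence every $R_\ell^2>V$.

Let $\nu$ be $\mu$ conditioned on the product of the balls. Replacing $B_\ell$ by any ball of squared radius $\max(1-x,1/4)R_\ell^2$ is an admissible choice. By maximality,
$$\nu(|u^\ell-a|^2\le1-x)\le\max(1-x,1/4)^A\le e^{-Ax}.$$
So $\nu$ is round. Remove this piece from $\mu$ and repeat. The support shrinks at each step, so the process ends. □

### B. Projections of Round Sources

Fix a round $\nu$ and put $\sigma=2r-1$. For $\zeta\in\mathbb C^b$, define
$$M(\zeta)=\mathbb E_\nu\exp\Big(\sum_\ell\zeta_\ell\langle\sigma^\ell,u^\ell\rangle\Big),\qquad G(\zeta)=e^{-\sum_\ell\zeta_\ell^2/2}M(\zeta).$$
Both are entire in $\zeta$ and depend on $\sigma$. An exactly Gaussian projection would have $G=1$.

**Lemma 3.** *Let $q\ge2$, $K\ge1$ and $A,V\ge C_0q^2K^2$. If $|\zeta|^2\le K$, then $(\mathbb E_\sigma|G(\zeta)-1|^q)^{1/q}\le1/16$.*

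*Proof.* Put $z_{\ell j}=\zeta_\ell u^\ell_j$ and $t_{\ell j}=\tanh z_{\ell j}$. Then $\sum|z_{\ell j}|^2\le K$ and $\max|z_{\ell j}|^2\le K/V$. We have
$$G=\mathbb E_\nu\Big[w\prod_{\ell,j}(1+\sigma^\ell_jt_{\ell j})\Big],$$
where
$$w=e^{-\sum\zeta_\ell^2/2}\prod_{\ell,j}\cosh z_{\ell j}=\exp\Big(-\tfrac12\sum_\ell\zeta_\ell^2(1-|u^\ell|^2)+O(K^2/V)\Big).$$

Bonami's inequality [4] states that $\|f\|_q^2\le\sum_I(q-1)^{|I|}|\hat f(I)|^2$ for complex-valued $f$ on the cube. With primes denoting an independent draw from $\nu$, it gives
$$\|G-1\|_q^2\le\mathbb E\Big[w\overline{w'}\prod_{\ell,j}\big(1+(q-1)t_{\ell j}\overline{t'_{\ell j}}\big)\Big]-2\,\mathrm{Re}\,\mathbb Ew+1.\tag{4}$$
By Taylor expansion, the product in (4) equals
$$\exp\Big((q-1)\sum_\ell|\zeta_\ell|^2\langle u^\ell,u'^\ell\rangle+O(q^2K^2/V)\Big).$$

Each of the two expectations in (4) thus has the form $\mathbb Ee^Q$, with $|Q|\le q\sum_\ell|\zeta_\ell|^2\Xi_\ell+O(1/C_0)$ and
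$$\Xi_\ell=(1-|u^\ell|^2)+(1-|u'^\ell|^2)+|\langle u^\ell,u'^\ell\rangle|.$$
By (3), $\Pr[qK\Xi_\ell\ge3x]\le4e^{-C_0x^2}$ for all $x\geq0$. By convexity,
$$|\mathbb Ee^Q-1|\le\mathbb Ee^{|Q|}-1\le e^{O(1/C_0)}\max_\ell\mathbb Ee^{qK\Xi_\ell}-1 .$$
This tends to zero as $C_0\to\infty$, uniformly in the other parameters. So (4) is at most $1/256$ for large $C_0$. □

**Lemma 4.** *With the parameters of Theorem 2, let $\nu$ be round, with each $\mathrm{wt}(W^\ell)$ constant. Let $P$ be the law of $S$ given $r$. There is a mixture $\hat P$ of the laws $\mathcal G(m,s)$, depending on $r$, with $\mathbb E_r\mathrm{TV}(P,\hat P)\le e^{-L}$.*

*Proof.* Put $D=\lceil C_1bL\rceil$ and $\rho^2=4D/\eta$. We choose $C_1$ large, and then the constant in $A$ large in terms of $C_0$ and $C_1$.

We have $S_\ell=a_\ell+\frac12R_\ell\langle\sigma^\ell,u^\ell\rangle$, where $a_\ell=\frac12(\mathrm{wt}(W^\ell)+\langle\sigma^\ell,c^\ell\rangle)$ is determined by $\sigma$. For $t\in\mathbb Z^b$ write $\tau_\ell=2(t_\ell-a_\ell)/R_\ell$, and let $J=\prod_\ell(2/R_\ell)\le1$. Fourier inversion gives
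$$P(t)=\frac J{(2\pi)^b}\int_BM(i\theta)e^{-i\langle\theta,\tau\rangle}d\theta,\qquad B=\prod_\ell\Big[-\frac{\pi R_\ell}2,\frac{\pi R_\ell}2\Big].\tag{5}$$
The measure $J(2\pi)^{-b}d\theta$ gives $B$ mass one, and $B$ contains the ball $|\theta|^2\le D$.

**High frequencies.** Let $d_\ell$ be the Hamming distance between two independent copies of $W^\ell$. By (3), and since $0\le\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$,
$$\mathbb E_\sigma|M(i\theta)|^2=\mathbb E\prod_\ell\cos(\theta_\ell/R_\ell)^{d_\ell}\le e^{-|\theta|^2/4}+be^{-A/2}\qquad(\theta\in B).$$
Hence the quantity
$$e_0=\frac J{(2\pi)^b}\int_{B\cap\{|\theta|^2>D\}}|M(i\theta)|\,d\theta$$
satisfies $\mathbb E_\sigma e_0\le2e^{-D/8}$.

**A polynomial approximation.** Apply Lemma 3 with $K=4\rho^2$ and $q=b+2L$. The function $|G-1|^q$ is subharmonic on $\mathbb C^b$. Its supremum over $|\zeta|\le\rho$ is therefore at most $4^b$ times its average over $|\zeta|\le2\rho$. By Markov's inequality,
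$$\sup_{|\zeta|\le\rho}|G(\zeta)-1|\le\tfrac14\tag{6}$$
except with probability $4^{b-q}\le e^{-L}/2$.

Fix $\sigma$ satisfying (6), and let $Q$ be the Taylor polynomial of $G$ of degree $D$. It has real coefficients, and $Q(0)=1$. Cauchy's estimate on complex lines bounds the homogeneous part of degree $j\ge1$ by $\frac14(|\zeta|/\rho)^j$. Thus
$$|Q-1|\le\tfrac14\quad\text{and}\quad|Q-G|\le2^{-D}\qquad\text{for }|\zeta|\le\rho/2.\tag{7}$$
Using $x\le e^{x^2/2}$, we also have, for all $\zeta$,
$$|Q(\zeta)|\le D\max(1,|\zeta|/\rho)^D\le De^{\eta|\zeta|^2/8}.\tag{8}$$

**Deconvolution.** For $v>0$ and a standard Gaussian vector $\gamma$, shifting the contour shows that
$$g_v(\tau):=\frac1{(2\pi)^b}\int_{\mathbb R^b}Q(i\theta)e^{-v|\theta|^2/2-i\langle\theta,\tau\rangle}d\theta=\varphi_v(\tau)\,\mathbb E_\gamma Q\Big(\frac\tau v+\frac{i\gamma}{\sqrt v}\Big).$$
Each $g_v$ is real with integral one, and $g_1=g_\eta*\varphi_{1-\eta}$.

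The key point is that $g_\eta$ is almost nonnegative. Draw $\tau\sim\varphi_\eta$ and put $\zeta=\tau/\eta+i\gamma/\sqrt\eta$. Then $\chi=\eta|\zeta|^2$ is chi-squared with $2b$ degrees of freedom. By (7), $\mathrm{Re}\,Q(\zeta)>0$ unless $\chi>D$. By (8), the negative part of $g_\eta$ satisfies
$$\int g_\eta^-\le D\,\mathbb E\big[e^{\chi/8}1_{\chi>D}\big]\le De^{-D/8}\,\mathbb Ee^{\chi/4}=D2^be^{-D/8}=:e_1.$$

Define $\tilde P(t)=J\,(g_\eta^+*\varphi_{1-\eta})(\tau)$. Since $\varphi_{1-\eta}\le1$, we have $|\tilde P(t)-Jg_1(\tau)|\le e_1$. Now compare (5) with the integral defining $g_1$, using (7) on $|\theta|^2\le D$ and (8) elsewhere. This gives
$$|P(t)-Jg_1(\tau)|\le e_0+2^{-D}+De^{-D/8}.$$
So $|P(t)-\tilde P(t)|\le e_0+3e_1$ for every $t$.

**Normalization.** As a function of $t$, $\tilde P$ is a nonnegative combination of Gaussian densities with coordinate variances $(1-\eta)R_\ell^2/4\ge s^2$. It is therefore a nonnegative combination of the functions $\varphi_{s^2}(t-m)$, with total weight in $[1,1+e_1]$.

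Normalize these weights and let $\hat P$ be the corresponding mixture of the $\mathcal G(m,s)$. By (1), $\hat P\ge(1-e_1-e^{-s^2})\tilde P$. Summing $(P-\hat P)^+$ over the support of $P$ gives
$$\mathrm{TV}(P,\hat P)\le e_1+e^{-s^2}+(n+1)^b(e_0+3e_1).$$
Since $(n+1)^b\le e^{bL}$ and $s^2\ge D$, the right side has expectation at most $e^{-L}/2$ for large $C_1$. When (6) fails, choose $\hat P$ arbitrarily. □

*Proof of Theorem 2.* For each $y\in\mathcal Y$, apply Lemma 2 to $\Pr[W\in\cdot\,,Y=y]$. The remainders have total mass at most $|\mathcal Y|\beta n^{bA}$. The pieces do not depend on $r$, and each has constant Hamming weights. Given $(r,Y)$, draw a piece with its conditional probability, and draw $m$ from the mixture that Lemma 4 provides for it. On a remainder, take $m=0$. □

**Relation to work on inner products.** McGregor et al. [13] show that the inner product of independent Santha–Vazirani sources is nearly uniform modulo an integer somewhat smaller than $\sqrt n$. Haitner et al. [10] prove related condensing results. Rao and Yehudayoff [14] bound point probabilities by $O(n^{-1/2})$ for arbitrary sources of linear entropy, outside an exponentially small fraction of directions.

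Privacy with negligible $\delta$ requires multiplicative control of neighboring probabilities far into the tails, which those statements do not provide. Theorem 2 provides it at polylogarithmic entropy, although with a larger exceptional set than in [14]. The underlying principle, that most projections of a nearly orthogonal cloud are Gaussian, goes back to Sudakov [15] and to Diaconis and Freedman [5].

## IV. Privacy of Exact Counts

### A. The Upper Bound

**Theorem 3.** *Let $\epsilon\in(0,1]$, $\eta\in(0,1/4]$, $L\ge\ln(n+1)$ and $\Lambda=CL^8\eta^{-12}$. Suppose that in every view of every distribution in $\Delta$, each $W^\ell$ is $(V,\beta)$-spread, where*
$$V\ge\Lambda,\qquad\ln(1/\beta)\ge2k\ln(n+1)+\Lambda.$$
*Then $F$ is $(\epsilon,\delta,\Delta)$-DDP with*
$$\delta=6\,\mathbb E_{\kappa}\exp\Big(-(1-3\eta)\frac{\epsilon^2V}{2\kappa}\Big)+Cke^{-L},\qquad\kappa\sim\mathrm{Bin}(k,1/2).$$

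Ordinary composition does not apply here. The same earlier answers induce different posteriors on the data in the two worlds. We instead use the symmetry between a subset and its complement to turn privacy into a question about guessing random signs.

*Proof.* The simulator runs $F$ with each $f_\ell(X_i)$ replaced by a fresh fair bit. We may assume $\epsilon^2V\ge1$, since otherwise $\delta>1$.

Fix a view and condition on $I=\{\ell:r_i^\ell=1\}$. Its size $\kappa$ is binomial, and it is independent of the data. For $\kappa=0$ the worlds coincide. For $\kappa\ge1$ we prove the bound without the expectation, and then average over $I$.

From now on $r^\ell$ denotes the other $n$ coordinates. Put $S_\ell=\langle r^\ell,W^\ell\rangle$, $w_\ell=\mathrm{wt}(W^\ell)$ and $s^2=(1-\eta)V/4$.

**Symmetrization.** Let $\xi,\xi'$ be uniform in $\{\pm1\}^I$, independent of each other and of everything else. Define
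$$T=S_I+\xi/2,\qquad O=(r,w,S_{I^c},T).$$
It suffices to compare $(O,\xi)$ with $(O,\xi')$. To see this, let $\xi^\circ$ denote the displayed signs, and post-process as follows.

- If $\ell\notin I$, output $(r^\ell,S_\ell)$.
- If $\ell\in I$ and $\xi^\circ_\ell=2f_\ell(x_i)-1$, output $(r^\ell,T_\ell+\frac12)$.
- For the remaining $\ell\in I$, output $(\mathbf 1-r^\ell,w_\ell-T_\ell+\frac12)$.

The resulting subsets are uniform and independent of the data. If $\xi^\circ=\xi$, each answer in $I$ is the count of the other records plus $f_\ell(x_i)$, as in the real world. If $\xi^\circ=\xi'$, it is that count plus a fresh fair bit, as in the ideal world.

**One block of queries.** Put $b_0=\lceil8L/\eta^2\rceil$, and let $B\subseteq I$ have size $b\le2b_0$. Fix the subsets outside $B$, and apply Theorem 2 with $Y=(w,S_{B^c})$. Here $|\mathcal Y|\le(n+1)^{2k}$ and $bA\ln n=O(L^8\eta^{-12})$. So, at a cost of $2e^{-L}$ in TV, we may replace $S_B$ by $m+N\sim\mathcal G(m,s)$.

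In this modified experiment, condition on $r,Y,m,T_B$ and the signs outside $B$. The posterior of $\xi_B$ is proportional to $\varphi_{s^2}(T_B-\xi_B/2-m)$. It is therefore the product measure
$$\pi_\lambda(\xi_B)=2^{-b}e^{\langle\lambda,\xi_B\rangle-\psi(\lambda)},\qquad\lambda=\frac{T_B-m}{2s^2}=\frac{N+\xi_B/2}{2s^2},\tag{9}$$
where $\psi(\lambda)=\sum_\ell\ln\cosh\lambda_\ell\in[0,|\lambda|^2/2]$.

**Case $\kappa<b_0$.** Take $B=I$, modify both experiments, and reveal $m$ in both. By (9), the log-likelihood ratio is $\langle\lambda,\xi^\circ\rangle-\psi(\lambda)$. In both experiments $N$ is independent of $\xi^\circ$.

By (2) with $x=1/2$, we have $|N|^2\le4b_0s^2$ except with probability $3e^{-L}$. On that event, the log-likelihood ratio differs from $\langle N,\xi^\circ\rangle/(2s^2)$ by at most
$$\frac{\kappa}{4s^2}+\frac{|\lambda|^2}2=O(b_0/V)\le\eta\epsilon,$$
using $\epsilon\ge V^{-1/2}$ and $V\ge\Lambda$. By (2) again,
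$$\Pr\big[|\langle N,\xi^\circ\rangle|>2s^2(1-\eta)\epsilon\big]\le6\exp\Big(-(1-\eta)^3\frac{\epsilon^2V}{2\kappa}\Big).$$
This proves the claim in this case.

**Case $\kappa\ge b_0$.** Partition $I$ into blocks $B_1,B_2,\dots$ of sizes $b_j\in[b_0,2b_0]$. In the modified experiment for $B_j$, inequality (2) with $x=\eta/(1+\eta)$ gives
$$\Pr[|N|^2>(1+\eta)b_js^2]\le3e^{-b_j\eta^2/8}\le3e^{-L}.$$
Outside this event, since $s\ge1/\eta$,
$$|\lambda|\le a_j:=(1+\eta)\sqrt{b_j}/(2s).$$

Replace $\lambda$ by $0$ whenever $|\lambda|>a_j$. Then average $\pi_\lambda$ conditionally on $O$ and the signs of the earlier blocks. This defines a kernel $K_j$ that is always a mixture of measures $\pi_\lambda$ with $|\lambda|\le a_j$.

In the original experiment, using $K_j$ to generate $\xi_{B_j}$ changes the joint law of $O$ and the first $j$ blocks of signs by at most $7e^{-L}$. The truncation costs $3e^{-L}$, and passing to the modified experiment and back costs $4e^{-L}$. So if $\xi^*$ is generated from $O$ by $K_1,K_2,\dots$ in turn, then
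$$\mathrm{TV}\big((O,\xi),(O,\xi^*)\big)\le7ke^{-L}.$$

We finish with the moment method of concentrated differential privacy [16]. The function $|\lambda|^2/2-\psi(\lambda)$ is convex and vanishes at $0$. Hence, for $\alpha\ge1$ or $\alpha\le0$ and uniform signs,
$$\mathbb E\,(2^b\pi_\lambda)^\alpha=e^{\psi(\alpha\lambda)-\alpha\psi(\lambda)}\le e^{\alpha(\alpha-1)|\lambda|^2/2}.$$
By convexity of $x\mapsto x^\alpha$, the same bound holds for $K_j$ with $a_j$ in place of $|\lambda|$.

Let $\mathcal L$ be the likelihood ratio of $(O,\xi^*)$ to $(O,\xi')$. Integrating out one block at a time, under the law of $(O,\xi')$, gives
$$\mathbb E\mathcal L^\alpha\le e^{\alpha(\alpha-1)a^2/2},\qquad a^2=\sum_ja_j^2=\frac{(1+\eta)^2\kappa}{(1-\eta)V}.$$
Apply Markov's inequality with $\alpha=1+\epsilon/a^2$ and with $\alpha=-\epsilon/a^2$. This bounds the probability that $\mathcal L>e^\epsilon$ under $(O,\xi^*)$, and the probability that $\mathcal L<e^{-\epsilon}$ under $(O,\xi')$, by
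$$e^{\epsilon/2-\epsilon^2/(2a^2)}\le2\exp\Big(-(1-3\eta)\frac{\epsilon^2V}{2\kappa}\Big).$$
These two bounds give the two directions of indistinguishability. □

*Proof of Theorem 1(a).* Take $L=2\Psi+\ln(n+1)$, which is $o(V^{1/8})$. Let $\eta\to0$ slowly enough that $\Lambda=o(V)$. The hypothesis also gives $k\ln n=o(V)$, so $t=2k\ln(n+1)+\Lambda=o(V)$. In particular $t\le2V\le h$.

By Lemma 1, each $W^\ell$ is $((1-o(1))V,e^{-t})$-spread in every view. Theorem 3 and Jensen's inequality give $\delta\le6e^{-(1-o(1))\Psi}+Ce^{-2\Psi}$. □

### B. A Matching Lower Bound

*Proof of Theorem 1(b).* Let $w\le n/2$ be the least integer with $nH(w/n)\ge h+2\ln(n+1)$. It exists by the assumption on $h$. Let the first $n$ records be a uniform string $W$ of weight $w$. Let $X_{n+1}$ be an independent fair bit, and let $Z$ be empty.

Every view has min-entropy at least $\ln\binom nw-\ln n\ge h$, so this distribution is in $\Delta_h$. By minimality and Lemma 1, $V_w=w(1-w/n)$ satisfies
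$$V\le V_w\le V+\ln(n+1)+1 .$$

For the target $i=n+1$, the simulator's input has the same law for both values of $X_i$. Write $\mathbb E_0,\mathbb E_1$ for expectation in the two real worlds. DDP implies that every $[0,1]$-valued test $f$ satisfies
$$\mathbb E_1f-e^{2\epsilon}\mathbb E_0f\le(1+e^\epsilon)\delta.\tag{10}$$

The set $I$ of queries containing the target is public, so the test may depend on it. When $\kappa=|I|<k/2$ we use $f=0$. Otherwise, from each answer in $I$ subtract $w/n$ times the number of other records in its subset. Let $T$ be the sum of the results.

Put $y=W-(w/n)\mathbf1$, so that $\sum_jy_j=0$ and $|y|^2=V_w$. When $X_i=0$,
$$T=\frac12\sum_{\ell\in I}\sum_{j\le n}\sigma^\ell_jy_j .$$
Its law does not depend on $W$. It is a sum of independent terms $\pm y_j/2$, with variance $v=\kappa V_w/4$. When $X_i=1$, the law is shifted by $\kappa$.

Set
$$\eta=\frac1{\ln n},\qquad\lambda=\frac{2(1+\eta)\epsilon}\kappa,\qquad a=\lambda v+3\sqrt{v/\eta}+\kappa,$$
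and use the test $f(T)=\min(1,e^{\lambda(T-a)})$. Directly from its definition,
$$f(t+\kappa)-e^{2\epsilon}f(t)\ge\begin{cases}2\eta\epsilon\, e^{\lambda(t-a)},&t\le a-\kappa,\\-7\epsilon\, e^{\lambda(t-a)},&t>a-\kappa.\end{cases}$$

Under the law tilted by $e^{\lambda T}$, the mean of $T$ is at most $\lambda v$ and its variance is at most $v$. By Chebyshev's inequality, the second case has tilted probability at most $\eta/9$. So, conditionally on $I$,
$$\mathbb E_1f-e^{2\epsilon}\mathbb E_0f\ge\eta\epsilon\, e^{-\lambda a}\,\mathbb E_0e^{\lambda T}\ge\eta\epsilon\exp\Big(-(1+\lambda^2)\frac{\lambda^2v}2-3\sqrt{\lambda^2v/\eta}-\lambda\kappa\Big),$$
where we used $\ln\cosh x\ge x^2/2-x^4/12$.

The hypotheses give $\epsilon^2/k\to0$, so $\lambda\to0$. They also give $\epsilon\ge n^{-1/2}$ and
$$\lambda^2v=(1+o(1))\epsilon^2V/\kappa=\omega(\ln n).$$
The lower bound is therefore $\exp(-(1+o(1))\epsilon^2V/(2\kappa))$, uniformly for $\kappa\ge k/2$.

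This expression increases with $\kappa$, so the values $\kappa\ge k/2$ contribute at least half of its binomial expectation. By Jensen's inequality, the left side of (10) is at least $e^{-(1+o(1))\Psi}$. □

**Remaining gap.** The restriction $\epsilon^2V/k=o(V^{1/8})$ comes from the polynomial loss in Theorem 2, which we have not optimized. We leave open whether $\delta=e^{-\Omega(\epsilon^2V/k)}$ holds without it.
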